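# Node-wise Filtering without an Oracle: A Sharp Threshold for Local Networks on the Directed Mixed CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. showed that node-wise filtering separates the two classes of a contextual stochastic block model (CSBM) with homophilic and heterophilic nodes when the feature signal is $\gamma=\omega(\log n/\sqrt\Delta)$, where $\Delta$ is the expected degree. Their filter is told the pattern of every node. We determine the signal needed when the patterns are hidden. We use their row-wise (directed) model, at moderate degrees such as any polylogarithmic $\Delta=\omega(\log n)$, and consider networks that aggregate through the adjacency matrix but not its transpose.

For two patterns of unequal strength and average homophily $1/2$, there is a sharp threshold $\gamma_c=c\,\Delta^{-3/4}$ with an explicit constant. Below it, no such network of depth at most $(1-\eta)\log n/\log\Delta$ asymptotically beats random guessing, whatever its width, gate or experts. Above it, a two-expert network of depth $\log_3\log\Delta+O(1)$ classifies every node with high probability. If the patterns are given, any inverse power of $\Delta$ suffices for vanishing error. For $J\ge2$ hidden patterns of distinct nonzero strengths, the worst-case exponent is exactly $\frac12+\frac1{4(J-1)}$.

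## 1 Introduction

Many graphs contain both homophilic nodes, which mostly link to their own class, and heterophilic nodes, which do not [2]. Han et al. [1] proposed to give each node its own filter. In a mixed CSBM, they proved that a low-pass filter on the homophilic nodes and a high-pass filter on the others make the classes linearly separable. Their theorem takes this partition as given, while their architecture, Node-MoE, estimates it with a gating model.

The two tasks depend on each other. Weak features must be aggregated before a gate can read a pattern from them, and aggregation needs the gate to choose its sign.

As an example, let a third of the nodes have homophily $0.9$ and the rest $0.3$, with labels $\pm1$. The mean label of a node's neighbors is about $0.8$ or $-0.4$ in class $+1$, and $-0.8$ or $0.4$ in class $-1$. Without noise, its magnitude reveals the pattern, and its sign then reveals the class.

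Under heavy noise, the aggregates of the two classes have equal means and variances, and first differ in the third moment. Heuristically, an aggregate with signal $b\ll1$ yields a label estimate with signal of order $b^3$, which the next aggregation multiplies by $\sqrt\Delta$. The signal grows only if $b\gtrsim\Delta^{-1/4}$. Since $b$ starts at $\gamma\sqrt\Delta$, this suggests a barrier at $\gamma\asymp\Delta^{-3/4}$.

**Present work.** We prove that this barrier holds for all local networks on the directed mixed CSBM, as defined in Section 2, and we find its constant. In the example, the best accuracy jumps from $1/2$ to $1$ at $\gamma\approx2.714\,\Delta^{-3/4}$. The lower bound allows depths well past the radius at which neighborhoods stop being trees. It also allows a network of bounded VC dimension to be fitted to all the labels. A network with the two filters of [1] attains the threshold. Thus, for two patterns of unequal strength, the exponent $1/2$ in [1] improves to $3/4$ with no oracle, and in the worst case local networks cannot improve it further.

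## 2 Preliminary

**Notations.** The graph has $n$ nodes, adjacency matrix $\mathbf A$, features $\mathbf X\in\mathbb R^{n\times d}$ and labels $y_i\in\{\pm1\}$. A step from $i$ to $j$ is allowed when $\mathbf A_{ij}=1$. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $H_j$ for the monic Hermite polynomials, so that $\mathbb EH_j(Z)^2=j!$. Limits are taken as $n\to\infty$.

**Local rules.** The ball $\mathcal B_L(i)$ consists of the features of the nodes reachable from $i$ in at most $L$ steps, and the rows of $\mathbf A$ of those reachable in at most $L-1$ steps. A rule of depth $L$ is any function $f(\mathcal B_L(i))\in\{\pm1\}$. This covers every $L$-layer network that passes messages through $\mathbf A$, including Node-MoE with polynomial filters and a message-passing gate. Normalizing by the row sums of neighbors adds one to the depth.

A countable class $\mathcal F$ of depth-$L$ rules is *admissible* if its VC dimension is at most some $V\ge1$ with
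$$V\Delta^L\le n^{1-\eta}\qquad\text{for a fixed }\eta>0 .$$
The class may depend on $n$ and on all model parameters. Its accuracy is that of its best member in hindsight:
$$\operatorname{Acc}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\#\{i:f(\mathcal B_L(i))=y_i\}.$$
A single network of any size is admissible if $L\le(1-\eta)\log n/\log\Delta$.

### 2.1 Structural Patterns in the Mixed CSBM

**Definition 1.** Fix a finite set $\Theta\subset(-1,1)$, and let $\pi$ be a distribution on it. Each node independently receives a uniform label $y_i$ and an independent pattern $\theta_i\sim\pi$. Given these, the features and the entries $\mathbf A_{ij}$, $i\ne j$, are independent, with
$$\mathbf A_{ij}\sim\operatorname{Ber}\Big(\frac\Delta n(1+\theta_iy_iy_j)\Big),\qquad 
\mathbf X_i\sim\begin{cases}N(\boldsymbol\mu,\mathbf I/d),&y_i=-1,\\ N(\boldsymbol\nu,\mathbf I/d),&y_i=+1.\end{cases}$$

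The model of [1] has the two patterns $(p_0-q_0)/(p_0+q_0)$ and $(p_1-q_1)/(p_1+q_1)$, with $\Delta=n(p_0+q_0)/2$. There too, the law of $\mathbf A_{ij}$ is set by the pattern of $i$ alone, so we read the graph as directed.

Put $\gamma=\sqrt d\,\|\boldsymbol\mu-\boldsymbol\nu\|/2$. A sufficient statistic for $\mathbf X_i$ is
$$x_i=\sqrt d\,\Big\langle \mathbf X_i-\frac{\boldsymbol\mu+\boldsymbol\nu}2,\frac{\boldsymbol\nu-\boldsymbol\mu}{\|\boldsymbol\nu-\boldsymbol\mu\|}\Big\rangle\sim N(\gamma y_i,1).$$
We write $z_i=\theta_iy_i$ and $m_j=\mathbb E\theta^j$. The average homophily is $(1+m_1)/2$.

The *order* of $\pi$ is the least odd $k$ with $m_k\neq0$. It is infinite exactly when $\pi$ is symmetric. We call $\Theta$ *mirror-free* if its elements have distinct nonzero absolute values. In [1], this means $p_0\ne q_1$.

Throughout, we assume
$$\Delta=\omega(\log n),\qquad \log\Delta\cdot\log\log\Delta=o(\log n).\tag{1}$$

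### 2.2 Analysis of Hidden Patterns

The upper bounds use the *gated networks* of Section 3, which mix the filters $\mathbf A$ and $-\mathbf A$ and never see a pattern. In the first theorem, $\pi$ may vary with $n$. It therefore covers a window of average homophily $1/2+O(\Delta^{-1/2})$.

**Theorem 1.** *Fix an odd $k\ge3$. Suppose that $\sqrt\Delta\,m_1\to a\in\mathbb R$, that $m_j=0$ for odd $1<j<k$, and that $m_k\to\bar m\ne0$. Let $\gamma^2\Delta^{k/(k-1)}\to g\in[0,\infty]$, and set*
$$g_c=\frac{k-1}{k}\,(1-a^2)_+^{k/(k-1)}\Big(\frac{(k-1)!}{\bar m^2}\Big)^{1/(k-1)}.$$

1. *If $g<g_c$, every admissible class has $\operatorname{Acc}(\mathcal F)\le\frac12+o(1)$.*
2. *If $g>g_c$ and $\Theta$ is mirror-free, a gated network of depth at most $\log_k\log\Delta+O(1)$ classifies all $n$ nodes correctly with probability $1-o(1)$. On the same event, its last gate selects the low-pass filter exactly at the homophilic nodes.*
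3. *If $g<\infty$, there is a constant $C$ such that every admissible class of depth at most $\log_k\log\Delta-C$ has $\operatorname{Acc}(\mathcal F)\le\frac12+o(1)$.*

For two mirror-free patterns in this window, $k=3$ and the threshold is
$$\gamma_c=\Big(\frac89\Big)^{1/4}\frac{(1-a^2)_+^{3/4}}{|\bar m|^{1/2}}\;\Delta^{-3/4}.$$
The example in the introduction has $a=0$ and $\bar m=0.128$. The next result treats constant depth and compares hidden patterns with given ones.

**Theorem 2.** *Fix $\pi$, of order $k$, and a depth $L\ge1$. For finite $k$, let $\alpha_L=\frac12\sum_{j=0}^{L-1}k^{-j}$.*

1. *If $k<\infty$ and $\gamma=o(\Delta^{-\alpha_L})$, every admissible class of depth $L$ has $\operatorname{Acc}(\mathcal F)\le\frac12+o(1)$.*
2. *If $\Theta$ is mirror-free, then $k<\infty$. If also $\gamma=\omega(\Delta^{-\alpha_L})$, a gated network of depth $L$ has accuracy $1-o(1)$, and one of depth $L+1$ classifies all nodes correctly with probability $1-o(1)$.*
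3. *If $k=\infty$, every admissible class, of any depth, has $\operatorname{Acc}(\mathcal F)\le\Phi(\gamma)+o(1)$. This is the accuracy available without the graph.*
4. *If $0\notin\Theta$ and the gate is given $\operatorname{sign}\theta_i$, depth $L$ achieves accuracy $1-o(1)$ whenever $\gamma=\omega(\Delta^{-L/2})$, regardless of $k$.*

**Corollary 3.** *Let $J\ge2$ and $\alpha=\frac12+\frac1{4(J-1)}$. If $\gamma=\omega(\Delta^{-\alpha})$, then for every fixed mixture of at most $J$ mirror-free patterns, some gated network classifies all nodes correctly with probability $1-o(1)$. There is a fixed mixture of $J$ mirror-free patterns for which $\gamma=o(\Delta^{-\alpha})$ forces $\operatorname{Acc}(\mathcal F)\le\frac12+o(1)$ for every admissible class.*

The proofs are in Appendices A–C. By Corollary 3, the exponent $1/2$ of [1] can be improved for every fixed number of mirror-free patterns, but no better exponent works for all of them.

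## 3 The Proposed Method

### 3.1 Expert Models

A gated network keeps one scalar state per node, starting from $h_i=x_i/\sqrt{1+\gamma^2}$. Each layer computes
$$S_i=\Delta^{-1/2}(\mathbf Ah)_i,\qquad h_i^+=\lambda x_i+G(S_i)\,S_i,\tag{2}$$
where $\lambda\in\mathbb R$ and $G$ is bounded and even. The prediction is the sign of the last state. The coefficients may depend on the layer and on the model parameters.

Write $G=c(2w-1)$ with $w\in[0,1]$. Up to scale, (2) then mixes the low-pass expert $\mathbf A$ and the high-pass expert $-\mathbf A$ with weights $w(|S_i|)$ and $1-w(|S_i|)$, and adds a skip connection.

### 3.2 Gating Model

The network of Theorem 1 has three stages.

- For a constant number of layers, $G(t)t$ approximates a combination of $H_1(t)$ and $H_k(t)$. These layers determine the constant $g_c$. When $k=3$, $a=0$ and $\bar m>0$, the target gate is a positive multiple of $t^2-3$. It favors the low-pass expert exactly when $|S_i|>\sqrt3$.
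- For about $\log_k\log\Delta$ layers, $G(t)t$ is a single sine. The signal grows doubly exponentially until it is of constant size.
- The last layer uses Top-1 gating. It matches $|S_i|$ to the nearest pattern strength and applies the filter of that pattern.

## 4 Comparison of Thresholds

The table lists exponents $\alpha$ for which $\gamma=\omega(\Delta^{-\alpha})$ gives accuracy $1-o(1)$, for fixed mirror-free mixtures. The exponents for hidden patterns are optimal among admissible classes.

| Setting | $L=1$ | $L=2$ | $L=3$ | Best over depths |
|---|---|---|---|---|
| Patterns given | $1/2$ | $1$ | $3/2$ | unbounded |
| Hidden, $m_1\ne0$ | $1/2$ | $1$ | $3/2$ | unbounded |
| Hidden, two patterns, $m_1=0$ | $1/2$ | $2/3$ | $13/18$ | $3/4$ |
| Hidden, three patterns, $m_1=m_3=0$ | $1/2$ | $3/5$ | $31/50$ | $5/8$ |

**Scope.** The lower bounds allow labels to be used for choosing the network, but not as input features. They do not cover undirected models or networks that also use $\mathbf A^\top$, and we do not expect the same barrier there. The upper bounds construct weights and do not analyze gradient training. The case $g=g_c$ is left open.

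## 5 Related Works

The CSBM is due to Deshpande et al. [3]. For a single pattern, Baranwal et al. [4] showed that one convolution lowers the required signal by a factor of about $\sqrt\Delta$. Wang et al. [5] showed that corrected convolutions repeat this gain at each layer, down to a floor set by $n$. Baranwal [6] related the value of depth on sparse graphs to the Kesten–Stigum bound. These results correspond to order $k=1$. Mao et al. [2] introduced the mixed model, and Han et al. [1] analyzed one global filter and one oracle filter in it. Li et al. [7] compared learned and label-informed gates in contrastive learning. We know of no earlier sharp threshold for local networks with hidden patterns.

On a tree, the chain of label–pattern pairs has second eigenvalue $m_1$, so $a^2<1$ is the regime below the Kesten–Stigum bound. Mossel [8] showed that reconstruction can be possible below this bound, even with second eigenvalue zero. Janson and Mossel [9] showed that enough noise at the leaves then makes it impossible. Theorem 1 is a quantitative counterpart for this family, with observations at every node: it gives the asymptotically exact critical noise. Local algorithms with side information were studied in [10, 11].

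Several ideas in the proofs come from elsewhere. Tracking second moments of posterior means follows [9, 12], and the subadditivity inequality reproved in Lemma 5 is known [13]. A power-law recursion with a side-information threshold occurs in tensor PCA [14]. The order $k$ is analogous to the information exponent of [15].

## 6 Conclusion

In the directed mixed CSBM, the cost to a local network of inferring its gate is governed by the first nonzero odd moment of the pattern distribution. For mirror-free patterns with a fixed nonzero mean, the oracle exponents are still attained. For two such patterns with mean zero, depth improves the required signal from $\Delta^{-1/2}$ to $\Delta^{-3/4}$ and no further. Two experts reach this threshold, including its constant.

# Appendix

## A Proof of Theorem 1

Put $\rho=2\Delta/n$. For $k\ge3$, define
$$\sigma=\Delta^{-1/(k-1)},\qquad F(u)=g+a^2u+\frac{\bar m^2}{k!}u^k .$$
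Then $\Delta\sigma^k=\sigma$ and $\Delta\gamma^2/\sigma\to g$. Differentiation gives
$$g_c=\max_{u\ge0}\Big\{(1-a^2)u-\frac{\bar m^2}{k!}u^k\Big\}.\tag{3}$$
Lemmas 4–7 do not use the hypotheses of Theorem 1.

### A.1 Proof of part 1 of Theorem 1

We compare the graph with a tree in which a small fraction $\delta$ of the labels is revealed. The revealed labels account for the edges of a ball that do not fit in a tree.

**The marked tree of depth $\ell$.** Each vertex at level less than $\ell$ has $n$ slots, and each slot independently holds a child with probability $\rho$. Vertices receive independent labels, patterns and features as in Definition 1. The edge from $u$ to its child $v$ is *open* with probability $(1+z_uy_v)/2$. Each vertex is independently *marked* with probability $\delta$. A vertex is *visible* if it is the root, is marked, or is joined to a visible parent by an open edge.

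The observer sees:

- the tree and the marks;
- the labels and patterns of marked vertices;
- the features of visible vertices;
- the states of all edges leaving visible vertices.

Let $M_\ell$ be the posterior mean of the root label when the root is unmarked. Negating all labels and all $x_v$ preserves the law of the model, so $M_\ell$ is symmetric.

**Lemma 4.** *Let $\mathcal F$ have depth $L$ and VC dimension at most $V$. For every integer $r$ with $V\le r\le n$ and every $\delta\in(0,1)$,*
$$2\operatorname{Acc}(\mathcal F)-1\le\mathbb E|M_L|+\delta+\sqrt{\frac{2V\log(er/V)}r}+\frac{4r(2\Delta)^{L+1}}{n\delta}.$$

*Proof.* Write $f_i=f(\mathcal B_L(i))$. Averaging over sets $R$ of $r$ nodes shows that it suffices to bound $\mathbb E\sup_f r^{-1}\sum_{i\in R}y_if_i$ for a fixed $R$.

*Exploration.* Draw a directed graph $\Gamma$ with independent edges of probability $\rho$, independently of labels, patterns and features. Declare each of its edges $(u,v)$ open with probability $(1+z_uy_v)/2$. The open edges have the law of $\mathbf A$.

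Run breadth-first search in $\Gamma$ to depth $L$, with all of $R$ discovered at the start. When exploring $u$, query only the pairs $(u,v)$ with $v$ undiscovered. This gives a forest $T$ with $\mathbb E|T|\le2r(2\Delta)^L$. Call a pair $(u,w)$ *extra* if $u$ was explored and $w\ne u$ had already been discovered at that time. Given the search, the extra pairs are independently edges of $\Gamma$ with probability $\rho$.

*Marks.* Form an auxiliary directed graph on the vertices of $T$. Copy $\Gamma$ on the extra pairs, and use fresh $\operatorname{Ber}(\rho)$ variables on all other ordered pairs. Let $I$ be its set of non-isolated vertices. Given the search, $I$ is uniform conditionally on its size, and $\mathbb E|I|\le2|T|^2\rho$.

Independently draw $B\sim\operatorname{Bin}(|T|,\delta)$. If $|I|\le B$, mark $I$ and $B-|I|$ further uniformly chosen vertices, and call this event *success*. Otherwise, mark a uniform set of size $B$. In both cases the marked set is uniform given $B$. Hence the marks are independent $\operatorname{Ber}(\delta)$ variables given the search. Since $\mathbb E(B+1)^{-1}\le1/(|T|\delta)$ given the search,
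$$\mathbb P(\text{failure})\le\mathbb E\frac{|I|}{B+1}\le\frac{2\rho\,\mathbb E|T|}\delta\le\frac{4r(2\Delta)^{L+1}}{n\delta}.$$

Pad the queries at each explored vertex with independent dummy slots until there are $n$, and grow independent subtrees from the occupied dummy slots. With labels, features, edge states and marks on these subtrees, we obtain $r$ independent marked trees containing $T$.

*Revealed information.* Reveal $\Gamma$, the search, the auxiliary graph, the padding and the marks. These are jointly independent of the labels, patterns and features. Reveal also the observations in the $r$ marked trees.

On success, reveal in addition the states of the extra edges of $\Gamma$. Both ends of such an edge are marked, so its state is a coin with known bias and changes no posterior. The root labels are therefore conditionally independent. Their conditional means $M^{(i)}$ are those of the marked trees, so $\mathbb E|M^{(i)}|\le\mathbb E|M_L|+\delta$.

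On success, each $\mathcal B_L(i)$ with $i\in R$ is determined by what has been revealed. Indeed, the endpoint of an open path of length $\ell\le L$ from $i$ lies in $T$ at depth at most $\ell$. It is visible by induction, because the last edge is either an open forest edge from a visible vertex or an extra edge with marked ends. If $\ell<L$, the states of all its outgoing edges are known.

*The supremum.* By the Sauer–Shelah lemma, the vector $(f_i)_{i\in R}$ takes at most $(er/V)^V$ values as $f$ varies. For each value, Hoeffding's lemma shows that $\sum_i(y_i-M^{(i)})f_i$ is conditionally sub-Gaussian with variance proxy $r$. The expected maximum of these sums is at most $\sqrt{2rV\log(er/V)}$. Add $\sum_i|M^{(i)}|$, divide by $r$, and use the bound $1$ on failure. ∎

For an admissible class, take $r=\lceil Vn^{\eta/4}\rceil$ and $\delta=n^{-\eta/4}$. Since $\Delta$ and $2^L$ are $n^{o(1)}$, Lemma 4 gives
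$$\operatorname{Acc}(\mathcal F)\le\tfrac12+\tfrac12\mathbb E|M_L|+o(1).\tag{4}$$
We use this $\delta$ from now on. It is eventually smaller than every fixed power of $1/\Delta$. Define
$$s_\ell=\Delta(\mathbb EM_\ell^2+2\delta),\qquad t_\ell=\Delta(\mathbb EM_\ell^4+2\delta),\qquad s_*=\Delta(\gamma^2+\gamma^4+2\delta).$$
Note that $t_\ell\le s_\ell$.

**Lemma 5.** *There are constants $K,C$, depending only on $\Theta$, with the following properties. If $\gamma\le1$, then $s_0\le s_*$ and $t_0\le C\Delta(\gamma^4+\delta)$. If also $s_\ell\le1$, then*
$$s_{\ell+1}\le s_*+\Delta e^{Ks_\ell}\sum_{j\text{ odd}}\frac{m_j^2}{j!}(s_\ell+Kt_\ell)^j.\tag{5}$$
*If in addition $k\ge3$ and $m_j=0$ for odd $1<j<k$, then*
$$t_{\ell+1}\le C\Delta\big(\gamma^4+\delta+m_1^4s_\ell+(s_\ell^2+t_\ell)^k\big).\tag{6}$$
*If all odd moments vanish, then $M_\ell=\tanh(\gamma x)$ for all $\gamma$ and $\ell$, where $x$ is the root's feature.*

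*Proof. The likelihood.* Consider depth $\ell+1$, and let $O_i$ be everything observed in slot $i$ of the root, including its subtree. Given the root's label $y$ and pattern $\theta$, the $O_i$ are independent. Their common law $\mathsf P_z$ depends only on $z=\theta y$. We have $d\mathsf P_z/d\mathsf P_0=1+zW$, where $W$ is as follows.

- If the slot is empty, $W=0$.
- If the child $v$ is marked, $W=y_v$ for an open edge and $W=-y_v$ for a closed edge.
- If $v$ is unmarked and the edge is open, $W$ is the posterior mean of $y_v$ given its subtree. Under $\mathsf P_0$, this has the law of $M_\ell$.
- If $v$ is unmarked and the edge is closed, $W=0$. Here $v$ is invisible, so the observations in its subtree are independent of $y_v$.

Under $\mathsf P_0$, the variable $W\in[-1,1]$ is symmetric, with $n\mathbb E_0W^2\le s_\ell$ and $n\mathbb E_0W^4\le t_\ell$.

Let $\Lambda(z)=\prod_{i=1}^n(1+zW_i)=\sum_jz^je_j$, where $e_j$ is the $j$th elementary symmetric polynomial in the $W_i$. Put
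$$N=\tfrac12\mathbb E_\theta[\Lambda(\theta)-\Lambda(-\theta)]=\sum_{j\text{ odd}}m_je_j,\qquad Q=\tfrac12\mathbb E_\theta[\Lambda(\theta)+\Lambda(-\theta)].$$
Then $Q$ is the density of $(O_i)$ with respect to $\mathsf P_0^{\otimes n}$, and $M':=\mathbb E[y\mid(O_i)]=N/Q$. If all odd moments vanish, then $M'=0$, which proves the last claim.

*Removing the denominator.* Let $\tau=\max_{\theta\in\Theta}|\theta|$ and $\psi(w)=(1-\tau^2w^2)^{-3/2}$. Choose $K$ with $1\le\psi(w)\le1+Kw^2$ on $[-1,1]$. The AM–GM inequality gives $Q\ge\prod_i(1-\tau^2W_i^2)^{1/2}$. Thus both $Q^{-1}$ and $Q^{-3}$ are at most $\prod_i\psi(W_i)$.

Let $\tilde{\mathbb E}$ denote expectation after reweighting each $W_i$ by $\psi/\mathbb E_0\psi$. The $W_i$ remain independent and symmetric, and
$$\tilde s:=n\tilde{\mathbb E}W^2\le s_\ell+Kt_\ell,\qquad\tilde t:=n\tilde{\mathbb E}W^4\le(1+K)t_\ell,\qquad(\mathbb E_0\psi)^n\le e^{Ks_\ell}.$$
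For $p=2,4$, it follows that
$$\mathbb E(M')^p=\mathbb E_0[N^p/Q^{p-1}]\le e^{Ks_\ell}\,\tilde{\mathbb E}N^p.\tag{7}$$

*Moments of $N$.* The $e_j$ are orthogonal, so
$$\tilde{\mathbb E}N^2\le\sum_{j\text{ odd}}m_j^2\,\tilde s^j/j!.\tag{8}$$
Bonami's lemma [16] states that a degree-$j$ polynomial $P$ in independent uniform signs has $\mathbb EP^4\le9^j(\mathbb EP^2)^2$. Apply it given the $|W_i|$, and then group pairs of $j$-sets by the size $i$ of their intersection:
$$\tilde{\mathbb E}e_j^4\le9^j\,\tilde{\mathbb E}\,e_j(W_1^2,\dots,W_n^2)^2\le9^j\sum_{i=0}^j\frac{\tilde t^{\,i}\tilde s^{2(j-i)}}{i!\,((j-i)!)^2}\le\frac{9^j(\tilde s^2+\tilde t)^j}{j!}.$$
We have $\tilde s^2+\tilde t\le(1+K)^2(s_\ell^2+t_\ell)$ and $s_\ell^2+t_\ell\le2s_\ell\le2$. Under the hypothesis of (6), Minkowski's inequality therefore gives
$$\tilde{\mathbb E}N^4\le C\big(m_1^4s_\ell+(s_\ell^2+t_\ell)^k\big).\tag{9}$$

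*Adding the root's feature.* Let $M''=\mathbb E[y\mid x]=\tanh(\gamma x)$. It satisfies $\mathbb E(M'')^2\le\gamma^2+\gamma^4$ and $\mathbb E(M'')^4\le10\gamma^4$. This proves the bounds at $\ell=0$.

The feature and the slots are independent given $y$. Their joint density relative to the product of their marginals is thus $1+M'M''$, and
$$M_{\ell+1}=\frac{M'+M''}{1+M'M''}.$$
Under the product measure, $M'$ and $M''$ are independent and symmetric. Put $u=|M'|$ and $v=|M''|$. Averaging $(M'+M'')^2/(1+M'M'')$ over the signs gives
$$\frac{u^2+v^2-2u^2v^2}{1-u^2v^2}\le u^2+v^2 .$$
Hence $\mathbb EM_{\ell+1}^2\le\mathbb E(M')^2+\mathbb E(M'')^2$, and (7) and (8) give (5).

Finally, $|M_{\ell+1}|\le|M'|+|M''|$, because $\tanh$ is increasing and subadditive on $[0,\infty]$. So (7) and (9) give (6). ∎

*Proof of part 1.* By (3), there is a $u>0$ with $F(u)<u$. In particular $g<u$. We claim that for all large $n$,
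$$s_\ell\le u\sigma\quad\text{and}\quad t_\ell\le\sigma^{3/2}\qquad\text{for every }\ell.$$
This holds at $\ell=0$, since $s_*/\sigma\to g$ and $\Delta(\gamma^4+\delta)=O(\sigma^2)$.

The right sides of (5) and (6) increase in $s_\ell$ and $t_\ell$, so we may evaluate them at $(u\sigma,\sigma^{3/2})$. The right side of (5) is then $(F(u)+o(1))\sigma<u\sigma$. The right side of (6) is
$$O(\sigma^2+\sigma^k+\sigma^{1+k/2})=o(\sigma^{3/2}).$$
Neither estimate depends on $\ell$, so the claim follows by induction. Thus $\mathbb EM_L^2\le u\sigma/\Delta\to0$, and (4) completes the proof. ∎

### A.2 Proof of part 2 of Theorem 1

We first run the network on the *Poisson tree*. The root has a uniform label. Every vertex $u$ receives a pattern and a feature as in Definition 1, and has $\operatorname{Poi}(\Delta)$ children whose labels are independent with mean $z_u$.

Call a state $h$ *regular* if $(y,h)$ has the law of $(-y,-h)$, $\mathbb Eh^2\le1$, and $\mathbb Eh^4=O(1)$. Its *signal* is $b=\sqrt\Delta\,\mathbb E[yh]$. Every layer (2) preserves the symmetry. The initial state is regular, with $\mathbb Eh^2=1$ and $b=\gamma\sqrt{\Delta/(1+\gamma^2)}$.

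**Lemma 6.** *Let $h$ be regular, let $v=\mathbb Eh^2$, and let $S$ be its aggregate at the root. Given the root's label and pattern, $S$ has mean $zb$, variance $v$, and bounded fourth central moment. Moreover,*
$$\mathbb E[e^{i\xi S}\mid y,\theta]=\kappa_\xi e^{izB_\xi},$$
*where the real numbers $\kappa_\xi,B_\xi$ do not depend on $(y,\theta)$ and satisfy*
$$e^{-\xi^2v/2}\le\kappa_\xi\le e^{-\xi^2v/2+O(\xi^4/\Delta)},\qquad B_\xi=\xi b+O(|\xi|^3\Delta^{-1/2}).$$
*In particular, $\mathbb E[y\sin\xi S]=\kappa_\xi\,\chi(B_\xi)$, where $\chi(t)=\mathbb E\sin(\theta t)$.*

*Proof.* The label and state of a child have the law of $(y,h)$ reweighted by $1+zy$. By symmetry, the $j$th cumulant of the compound Poisson variable $S$ is $\Delta^{1-j/2}\mathbb Eh^j$ for $j=2,4$, and its mean is $zb$. The same symmetry gives
$$\log\mathbb E[e^{i\xi S}\mid y,\theta]=-\Delta\,\mathbb E\Big[1-\cos\frac{\xi h}{\sqrt\Delta}\Big]+iz\Delta\,\mathbb E\Big[y\sin\frac{\xi h}{\sqrt\Delta}\Big].$$
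Taylor's bounds for sine and cosine finish the proof. ∎

For mirror-free $\Theta$ and $c>0$, define the Top-1 gate $G_c(t)=\operatorname{sign}\vartheta$, where $\vartheta\in\Theta$ has absolute value nearest to $|t|/c$. There is an $\varepsilon_0>0$, depending only on $\Theta$, such that
$$|S/c-\theta y|<\varepsilon_0\quad\Longrightarrow\quad G_c(S)=\operatorname{sign}\theta\ \text{ and }\ \operatorname{sign}(G_c(S)S)=y.\tag{10}$$

**Lemma 7.** *Let $\Delta^L=n^{o(1)}$.*

*(a) The depth-$L$ balls of two fixed nodes, with their labels and patterns and without node names, are within $o(1)$ in total variation of two independent depth-$L$ Poisson trees.*

*(b) Let $\Theta$ be mirror-free. Suppose a gated network of depth $L$ has $|h|\le1$ on every input, and $\beta=\mathbb E[yh]$ is bounded below by a positive constant on the Poisson tree. Add one layer with $\lambda=0$ and gate $G_{\beta\sqrt\Delta}$. With probability $1-o(1)$, this layer recovers $y_i$ and $\operatorname{sign}\theta_i$ at every node.*

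*Proof.* (a) Use the search of Lemma 4 with $r=2$. By Markov's inequality, $|T|\le n^{1/4}$ with probability $1-o(1)$. There are then at most $2\sqrt n$ extra pairs and dummy slots, and none is occupied with probability $1-o(1)$.

In that case, the balls are the open clusters of the roots in two independent trees. In such a cluster, a vertex $u$ has $\operatorname{Bin}(n,\Delta/n)$ children with independent labels of mean $z_u$. Replacing this binomial by $\operatorname{Poi}(\Delta)$ costs at most $\Delta^2/n$ per vertex, and the expected number of vertices is $n^{o(1)}$.

(b) By (a), a second moment calculation gives, in probability,
$$\frac1n\sum_jh_j\to0,\qquad\frac1n\sum_jy_jh_j-\beta\to0.\tag{11}$$
Let $h^{(i)}$ be the states computed after setting row $i$ of $\mathbf A$ to zero. Let $D_i$ be the set of nodes that reach $i$ in fewer than $L$ steps. Then $h_j^{(i)}=h_j$ for $j\notin D_i$. Two properties hold for all $i$ simultaneously with probability $1-o(1)$.

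First, $|D_i|\le(3\Delta)^L=o(n)$, because all in-degrees are at most $3\Delta$ by a Chernoff bound.

Second, at most one $j\in D_i$ has $\mathbf A_{ij}=1$. Otherwise, two directed cycles of length at most $L$ leave $i$ by different edges. Their union has $v\le2L$ vertices and at least $v+1$ edges. The probability that such a subgraph exists is at most
$$\sum_{v\le2L}\binom nv\binom{v^2}{v+1}\rho^{v+1}\le\frac1n\sum_{v\le2L}v\,e^{2v+1}(2\Delta)^{v+1}=o(1).$$

Now condition on the labels, patterns, features and all rows other than $i$. The sum $\sum_j\mathbf A_{ij}h_j^{(i)}$ has independent terms bounded by $1$ and variance at most $2\Delta$. Its mean is
$$\frac\Delta n\sum_{j\ne i}(1+z_iy_j)h_j^{(i)}.$$
For fixed $\varepsilon>0$, Bernstein's inequality bounds the probability of a deviation of $\varepsilon\Delta$ by $e^{-\Omega(\Delta)}=o(1/n)$. A union bound, the two properties and (11) give
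$$\max_i|\Delta^{-1}(\mathbf Ah)_i-\beta z_i|\to0$$
in probability. Apply (10). ∎

*Proof of part 2.* The hypotheses on the moments give
$$\chi(t)=m_1t+(-1)^{(k-1)/2}\frac{m_k}{k!}t^k+O(|t|^{k+2}).\tag{12}$$

*Stage 1.* We show that for every constant $U$, a constant number of layers produces a regular state with $b\ge\sqrt{U\sigma}$. If $g=\infty$, the initial state already has this property. So let $g_c<g<\infty$.

Suppose that $h$ is regular, $\mathbb Eh^2=1$, $b>0$ and $b^2/\sigma\to u\in(0,\infty)$. Initially $u=g$. Since $\Delta^{-1/2}=o(\sqrt\sigma)$, Lemma 6 gives $B_\xi/\sqrt\sigma\to\xi\sqrt u$ for each fixed $\xi$. It also shows that $S$ converges in law to $Z$. By (12),
$$\sqrt{\Delta/\sigma}\;\mathbb E[y\sin\xi S]\to e^{-\xi^2/2}\Big(a\sqrt u\,\xi+(-1)^{(k-1)/2}\frac{\bar mu^{k/2}}{k!}\xi^k\Big).$$
Since $\mathbb E[H_j(Z)e^{i\xi Z}]=(i\xi)^je^{-\xi^2/2}$, the limit equals $\mathbb E[\Psi(Z)\sin\xi Z]$, where
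$$\Psi=a\sqrt u\,H_1+\frac{\bar mu^{k/2}}{k!}H_k,\qquad\mathbb E\Psi(Z)^2=F(u)-g.$$

Let $\phi$ be a fixed finite linear combination of sines. Take $h^+$ to be $\sqrt g\,x+\phi(S)$, normalized to have second moment $1$. This is a layer of the form (2), since $\phi(t)/t$ is bounded and even. The cross term $\mathbb E[x\phi(S)]=\gamma\,\mathbb E[y\phi(S)]$ tends to zero. So $h^+$ is regular, and its signal satisfies
$$\frac{b^+}{\sqrt\sigma}\to\frac{g+\mathbb E[\Psi(Z)\phi(Z)]}{\sqrt{g+\mathbb E\phi(Z)^2}}.$$

Sines span a dense subspace of the odd functions in Gaussian $L^2$. Indeed, if an odd function is orthogonal to all of them, its product with the Gaussian density has zero Fourier transform. Taking $\phi$ close to $\Psi$ therefore makes the limit arbitrarily close to $\sqrt{F(u)}$.

By (3), $F(u)\ge u+g-g_c$. Each layer can thus raise $u$ by at least $(g-g_c)/2$, which proves the claim.

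*Stage 2.* We have $|m_1|\le(|a|+1)\sigma^{(k-1)/2}$ for large $n$. By (12), we can fix a small $b_*\in(0,1]$ and a large $U$ such that, for large $n$,
$$|\chi(t)|\ge\frac{|\bar m|}{2\,k!}\,t^k\qquad\text{whenever }\tfrac12\sqrt{U\sigma}\le t\le2b_*.$$
Let $h$ be regular with $b\ge\sqrt{U\sigma}$, and put $\xi=\min(1,b_*/b)$. Lemma 6 gives $\kappa_\xi\ge e^{-1/2}$ and $|B_\xi-\xi b|\le\xi b/2$. With a suitable sign, the state $h^+=\pm\sin(\xi S)$ has signal
$$b^+\ge c_1\sqrt\Delta\,\min(b,b_*)^k,\qquad c_1=\frac{e^{-1/2}|\bar m|}{2^{k+1}k!}.\tag{13}$$
All later states are bounded by $1$, so (13) holds uniformly over the layers.

Put $w=c_1^{2/(k-1)}b^2/\sigma$, and enlarge $U$ so that $w\ge e$ after Stage 1. While $b<b_*$, (13) gives $w^+\ge w^k$. After $\lceil\log_k\log\Delta\rceil$ such layers we would have $w\ge\Delta$, and hence $b^2=\Omega(\Delta\sigma)\to\infty$. So $b\ge b_*$ within that many layers. One more application of (13) gives $|h|\le1$ and $\mathbb E[yh]\ge c_1b_*^k$.

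*Stage 3.* The depth so far is $L\le\log_k\log\Delta+O(1)$, so $\Delta^L=n^{o(1)}$ by (1). Lemma 7(b) completes the proof. ∎

### A.3 Proof of part 3 of Theorem 1

Put $u_\ell=s_\ell/\sigma$. By (5) and $t_\ell\le s_\ell$, there is a constant $C_1\ge e$ such that $u_0\le C_1$ and
$$u_{\ell+1}\le C_1\max(1,u_\ell)^k\qquad\text{whenever }s_\ell\le1 .$$
Then $w_\ell=C_1\max(1,u_\ell)$ satisfies $w_0\le C_1^2$, and $w_{\ell+1}\le w_\ell^k$ under the same condition. By induction,
$$s_\ell\le\sigma C_1^{2k^\ell}\le1\qquad\text{as long as }2k^\ell\log C_1\le\frac{\log\Delta}{k-1}.$$
This covers all $\ell\le\log_k\log\Delta-C$ for a suitable $C$. At these depths $\mathbb EM_\ell^2\le1/\Delta$, and (4) applies. ∎

## B Proof of Theorem 2

For finite $k$, let $\zeta_{-1}=-1$ and $\zeta_j=\sum_{i=1}^jk^{-i}$ for $j\ge0$. This sequence is increasing, and
$$k\zeta_j-1=\zeta_{j-1},\qquad 2\alpha_L=1+\zeta_{L-1}.$$

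**Part 1.** The assumption gives $s_*=o(\Delta^{-\zeta_{L-1}})$. When $s_\ell\le1$, (5) gives $s_{\ell+1}\le s_*+C\Delta s_\ell^k$. By induction, $s_\ell=o(\Delta^{-\zeta_{L-1-\ell}})$ for $0\le\ell\le L$. Hence $s_L=o(\Delta)$, so $\mathbb EM_L^2\to0$ and (4) applies.

**Part 2.** The order is finite by the Vandermonde argument in Appendix C. The initial signal is $b_0=\omega(\Delta^{-\zeta_{L-1}/2})$. We construct regular states with
$$b_\ell=\omega(\Delta^{-\zeta_{L-1-\ell}/2}),\qquad0\le\ell\le L-1.\tag{14}$$

If $k\ge3$, then $\zeta_j<1/(k-1)$, so (14) implies $b_\ell^2/\sigma\to\infty$. Inequality (13), with $a=0$, gives the induction step.

If $k=1$, use $h^+=\operatorname{sign}(m_1)S/\sqrt{1+b^2}$. By Lemma 6, this state is regular and has signal $b^+=|m_1|\sqrt\Delta\,b/\sqrt{1+b^2}$. This again gives the induction step.

Thus $b=b_{L-1}\to\infty$, and Chebyshev's inequality gives $S/b-z\to0$ in probability. By (10) and Lemma 7(a), using the gate $G_b$ in layer $L$ gives accuracy $1-o(1)$.

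To classify all nodes, fix $t$ with $\chi(t)\ne0$. Such a $t$ exists because $k<\infty$. Use instead $h^+=\pm\sin(tS/b)$ in layer $L$. Lemma 6 gives $\mathbb E[yh^+]\to|\chi(t)|$, so Lemma 7(b) applies.

**Part 3.** By Lemma 5, $M_L=\tanh(\gamma x)$ at every depth. Its absolute mean is $\mathbb E[y\operatorname{sign}x]=2\Phi(\gamma)-1$. Apply (4).

**Part 4.** Use $h^+=\operatorname{sign}(\theta)S/\sqrt{1+b^2}$ in every layer. Lemma 6 also applies to states that depend on the patterns in the subtree. These states are therefore regular, with
$$b^+=\mathbb E|\theta|\,\sqrt\Delta\,\frac b{\sqrt{1+b^2}}.$$
As in the case $k=1$ above, $b_{L-1}\to\infty$. By Chebyshev's inequality, layer $L$ has sign $y$ with probability $1-o(1)$. Lemma 7(a) transfers this to the graph. ∎

## C Proof of Corollary 3

Let the patterns be $\vartheta_1,\dots,\vartheta_J$, with probabilities $\pi_j$. Then
$$m_{2i+1}=\sum_j(\pi_j\vartheta_j)(\vartheta_j^2)^i.$$
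For mirror-free patterns, the $\vartheta_j^2$ are distinct and the vector $(\pi_j\vartheta_j)_j$ is nonzero. The Vandermonde matrix is invertible, so $m_1,m_3,\dots,m_{2J-1}$ cannot all vanish. Thus $k\le2J-1$, and the same bound holds with fewer patterns.

If $k\ge3$, then $k/(2(k-1))\ge\alpha$, and Theorem 1(2) applies with $g=\infty$. If $k=1$, Theorem 2(2) applies with $L=2$, since $\alpha<1$.

For the lower bound, choose $0<r_1<\dots<r_J<1$ and set
$$c_j=\prod_{l\ne j}(r_j^2-r_l^2)^{-1},\qquad\vartheta_j=r_j\operatorname{sign}c_j,\qquad\pi_j\propto|c_j|/r_j.$$
Then $m_{2i+1}$ is a positive multiple of $\sum_jc_jr_j^{2i}$. By Lagrange interpolation, this sum is $0$ for $i\le J-2$ and $1$ for $i=J-1$. The mixture is therefore mirror-free and has order $k=2J-1$, for which $k/(2(k-1))=\alpha$. Theorem 1(1) applies with $a=0$ and $g=0<g_c$. ∎
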